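# A Short Proof of the Optimality of BRANCHES, with a Complete Proof of its Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

BRANCHES is a Dynamic Programming and Branch & Bound algorithm for sparse Decision Trees (DTs). Its main guarantee is that it returns an optimal DT. We prove this with one invariant, which compares the stored estimates directly with the losses of trees. The proof uses no optimal value function, no Bellman equation and no general theorem on heuristic search, and it covers memoisation. We then prove the accompanying bound on the number of branch evaluations. When estimates are up to date, this bound follows from one chain of inequalities. However, BRANCHES does not keep them up to date, and a dataset of three examples refutes the lemma behind the original proof. A counting argument shows that the bound nevertheless holds exactly as stated.

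## 1 Introduction

A small DT can be checked by hand, which makes it attractive wherever predictions must be justified. Exact solvers also certify that no other DT has a better trade-off between accuracy and size. Ideally, the proof behind this certificate should be as easy to check as the tree.

Chaouki et al. (2024) introduced the solver BRANCHES and stated two guarantees for it: optimality (their Theorem 5) and a bound on the number of branch evaluations (their Theorem 6). Their optimality proof goes through the following steps:

1. An induction on depth shows that policies stop.
2. An induction on splits identifies their returns.
3. The Bellman equations and an induction on visits show that the estimates bound the optimal returns.
4. A descent through the final tree concludes.

They remark that the induction on visits fails under memoisation, and they only sketch a replacement.

Our contributions are as follows:

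- We prove optimality at full strength, memoisation included, by a single induction over the updates.
- We reduce the complexity argument for up-to-date estimates to one line.
- We show that the original complexity argument fails for out-of-date estimates, and we prove the same bound in their presence.

The first two items are simplifications and the third is a repair. No proof relies on a cited result.

## 2 Related Work

A later version of the source paper (Chaouki et al., 2025) presents BRANCHES as a form of AO\* (Martelli & Montanari, 1978; Nilsson, 1980). Our numbering of their results, and our comments on their proofs, refer to the 2024 text.

The standard proof for such algorithms has three parts. It identifies optimal trees with solutions of a Bellman equation, shows that updates keep the estimates admissible, and shows that solved nodes have exact values. The last two parts are classical (Nilsson, 1980; Hansen & Zilberstein, 2001; Bonet & Geffner, 2003). Upadhya & Cohen (2026) follow this plan for a larger class of trees, and they write the Purification Bound in the loss form that we use. Our invariant descends from this classical argument. The saving comes from quantifying over trees, which removes the first part and merges the other two.

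Our one-line depth bound is the analogue of the fact that A\* expands no node whose estimate exceeds the optimal cost (Pearl, 1984). Bounding iterations through monotone estimates is also standard (Bonet & Geffner, 2003). Lemma 5 is an instance of the Sauer-type bound for teaching sets of Samei et al. (2012; 2014), and its proof uses their algebraic method.

## 3 Problem Formulation

We are given $n$ examples with features $X^{(i)}\in\{1,\dots,C_i\}$, $1\le i\le q$, and classes in $\{1,\dots,K\}$, together with a penalty $\lambda\in[0,1]$.

### 3.1 Branches

A *branch* $l$ is a conjunction of clauses $X^{(i)}=j$ on distinct features. Its *depth* $\mathcal S(l)$ is its number of clauses, and the root $\Omega$ has none. Splitting $l$ on an unused feature $i$ gives the set $\mathrm{Ch}(l,i)$ of its $C_i$ extensions by a clause on $i$.

Let $p(l)$ be the fraction of the examples that lie in $l$. Let $\mathcal H(l)$ be the fraction that lie in $l$ and belong to its majority class. The *error* of $l$ is
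$$e(l)=p(l)-\mathcal H(l)=\frac1n\min_k\#\{\text{examples in } l \text{ not of class } k\}.$$
Deleting clauses cannot decrease $e(l)$.

### 3.2 Decision Trees

The *actions* at $l$ are the terminal action $\bar a$ and the unused features. A *sub-DT rooted in $l$* is built in one of two ways. Either it begins with $\bar a$ and is the single leaf $l$, or it begins with a split $i$ and continues with a sub-DT $T_{l'}$ rooted in each $l'\in\mathrm{Ch}(l,i)$. A DT is a sub-DT rooted in $\Omega$.

Write $\mathcal S(T)$ for the number of splits in $T$ and $\mathcal H(T)$ for the sum of $\mathcal H$ over its leaves. An optimal DT $T^*$ maximises $\mathcal H_\lambda(T)=\mathcal H(T)-\lambda\mathcal S(T)$.

For $T$ rooted in $l$, define the *loss* $L(T)=p(l)-\mathcal H_\lambda(T)\ge0$. Since $p$ is additive over a split,
$$L(T)=\begin{cases}e(l)&\text{if $T$ begins with $\bar a$,}\\ \lambda+\sum_{l'\in \mathrm{Ch}(l,i)}L(T_{l'})&\text{if $T$ begins with $i$.}\end{cases}\tag{1}$$
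The optimal DTs are those of least loss. We write $L^*=L(T^*)$.

### 3.3 Policies

In the terminology of the source, a *state* is the set of current leaves. A *policy* chooses an action at each leaf that has not yet taken $\bar a$. A split earns $-\lambda$, and $\bar a$ at $l$ earns $\mathcal H(l)$. Depth is at most $q$, so a policy started at $\Omega$ builds a DT $T$, and its rewards are the terms of $\mathcal H_\lambda(T)$. A policy is *optimal* if it maximises this return from $\Omega$. Hence a policy that builds an optimal DT is optimal.

## 4 The Algorithm: BRANCHES

### 4.1 The Estimates

BRANCHES stores an estimate $\mathcal Q(l,a)$ for each branch and action. At a state $T$, it uses $\mathcal Q(T,a)=\sum_{l\in T}\mathcal Q(l,a_l)$. We use the equivalent quantities
$$U(l,a)=p(l)-\mathcal Q(l,a),\qquad V(l)=\min_a U(l,a),$$
and write $\pi(l)$ for the minimiser stored by the algorithm. The initial values, given by the Purification Bound, are
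$$U(l,\bar a)=e(l),\qquad U(l,i)=\lambda.\tag{2}$$
Branches not yet encountered are regarded as holding these values. To *update* a pair $(l,i)$ is to set
$$U(l,i)\leftarrow\lambda+\sum_{l'\in\mathrm{Ch}(l,i)}V(l').\tag{3}$$

The pair $(l,\bar a)$ is always *complete*. A pair $(l,i)$ becomes complete when it is updated while all its children are complete. A branch $l$ is complete when $(l,\pi(l))$ is.

Initially, ties go to $\bar a$, so $l$ starts complete exactly when $e(l)\le\lambda$ or $\mathcal S(l)=q$. Later ties may be broken arbitrarily.

### 4.2 The Search Strategy

While $\Omega$ is incomplete, BRANCHES repeats three steps.

- **Selection:** Start at $l=\Omega$. While $l$ is already expanded, append $(l,\pi(l))$ to the path and move to any incomplete child in $\mathrm{Ch}(l,\pi(l))$. If there is none, skip to Backpropagation.
- **Expansion:** At the unexpanded branch $l$ just reached, update every pair $(l,i)$, then recompute $\pi(l)$.
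- **Backpropagation:** For each pair $(l,i)$ on the path, from last to first, update it and recompute $\pi(l)$.

This is Section 4.2 of Chaouki et al. (2024), with the initial labels of their Algorithm 1. The case with no incomplete child is made explicit in Chaouki et al. (2025).

Only incomplete branches are visited, so nothing stored at a complete branch ever changes. Moreover, following $\pi$ below a complete pair meets only complete branches, so the resulting sub-DT never changes either.

A *branch evaluation* is a computation of $\mathcal H(l)$. It takes place once, when $l$ is first generated and enters the memo (lines 60 and 84–85 of their Algorithm 1). As in the source, $\Gamma$ counts the evaluations made during Expansion steps, which excludes that of the root.

## 5 Theoretical Analysis

The following are Theorems 5 and 6 of Chaouki et al. (2024). The proofs are in Appendix A.

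**Theorem 1** (Optimality). *BRANCHES terminates. At termination, the policy that applies $\pi$ at each leaf maximises $\mathcal Q(T,\cdot)$ at every state $T$ and is an optimal policy.*

**Theorem 2** (Problem-dependent complexity). *Suppose that $q\ge2$, $0<\lambda\le1$, and every feature has $C\ge2$ categories. Then*
$$\Gamma\le\sum_{h=0}^{\kappa}(q-h)C^{h+1}\binom qh,\qquad \kappa=\min\left\{\left\lfloor\mathcal S(T^*)-1+\frac{1-\mathcal H(T^*)}{\lambda}\right\rfloor,\,q\right\}.$$

**Corollary 3** (Problem-independent complexity). *The same bound holds with $\kappa=\min\{\lfloor\frac{K-1}{K\lambda}\rfloor-1,\,q\}$.*

The source's Corollary 7 prints $\frac1{K\lambda}$, although its proof gives $\frac{K-1}{K\lambda}$. The printed version fails for three equally frequent classes and $\lambda=1/2$: it gives $\Gamma\le0$, yet the root is expanded.

**Up-to-date estimates.** The proof of Theorem 1 shows that $V(\Omega)\le L^*$ at all times. Suppose that Selection visits $\Omega=l_0,\dots,l_d$, that $l_d$ is then expanded, and that every entry on the path equals the right-hand side of (3). Then
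$$L^*\ge V(l_0)\ge\lambda+V(l_1)\ge\dots\ge d\lambda+V(l_d)=(d+1)\lambda.\tag{4}$$
Since $L^*=\lambda\mathcal S(T^*)+1-\mathcal H(T^*)$, this gives $d\le\kappa$. There are $C^h\binom qh$ branches of depth $h$, each with $(q-h)C$ children. So (4) proves Theorem 2 whenever the paths are up to date.

**Out-of-date estimates.** A branch can have several parents, and Backpropagation informs only one of them. The source deduces from its Lemma 10 that every expanded branch has depth at most $\kappa$. Appendix B shows that this is false. Our proof of Theorem 2 therefore allows deeper expansions and counts them.

## 6 Conclusion, Limitations and Future Work

BRANCHES is optimal because its update (3) has the same form as the loss (1), and the proof needs nothing more. The underlying idea is the classical one for AO\*; what we remove is the intermediate value function and the results about it.

The general proof of Theorem 2 is more involved than the original argument, which does not cover out-of-date estimates. We know of no earlier proof that does. It would be interesting to replace the calculation in Lemma 6 by a direct injection.

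## A Proofs

### A.1 Optimality

*Proof of Theorem 1.* We show that the following holds throughout the run.

> **Invariant.** If $T$ is rooted in $l$ and begins with $a$, then $U(l,a)\le L(T)$. Equality holds if $(l,a)$ is complete and $T$ follows $\pi$ after $a$.

It holds initially by (1) and (2). Consider an update of $(l,i)$, and let $T$ be rooted in $l$ and begin with $i$. The invariant at the children gives
$$U(l,i)=\lambda+\sum_{l'}V(l')\le\lambda+\sum_{l'}L(T_{l'})=L(T).$$
If the children are complete and each $T_{l'}$ follows $\pi$, then $V(l')=U(l',\pi(l'))=L(T_{l'})$, so equality holds. Other pairs are unaffected, and the invariant is preserved.

Each iteration expands a new branch or completes the last pair of its path, which was incomplete. Hence the algorithm terminates. At that point $(\Omega,\pi(\Omega))$ is complete, so the DT $T^\pi$ built by $\pi$ satisfies
$$L(T^\pi)=V(\Omega)\le L(T)\quad\text{for every DT }T.$$
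Thus $\pi$ is optimal. It maximises each term of $\mathcal Q(T,\cdot)$ at any state $T$, and therefore their sum. $\square$

### A.2 Complexity

Assume the hypotheses of Theorem 2 and put $m=\lfloor L^*/\lambda\rfloor$, so that $\kappa=\min\{m-1,q\}$. An expansion is *deep* if its branch has depth at least $m$.

Call $l$ *open* if $e(l)>\lambda$. Incomplete branches are open, and deleting clauses preserves openness. Call $(l,i)$ a *fork* if at least two of its children are open.

Each ordering of the clauses of $l$ gives a *route* of splits from $\Omega$ to $l$. Let $f(l)$ be the least number of forks on such a route, and let $w(l)=\mathcal S(l)+f(l)$.

Estimates never decrease, by induction over the updates. Indeed, the first update of a pair gives at least $\lambda$, and each later one sums values that have not decreased. In particular $V\ge0$ always, and $V(l)\ge\lambda$ always for open $l$.

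**Lemma 4.** *The number $D$ of deep expansions is at most the number of pairs $(l,i)$ with $l$ open and $w(l)\le m-2$.*

*Proof.* Consider an iteration with a deep expansion, and let $\Phi=\lambda w+V$ at the time of Selection. The invariant gives $\Phi(\Omega)\le L^*$. At the branch to be expanded, $\Phi\ge\lambda(m+1)>L^*$. So some step of the path, from $l$ to $l'$ through $i=\pi(l)$, satisfies
$$\lambda w(l)+U(l,i)=\Phi(l)\le L^*<\Phi(l').$$
Charge the iteration to $(l,i)$. Both $l$ and $l'$ are open. Since $l$ is already expanded, (3) gives $U(l,i)\ge2\lambda$, and hence $w(l)\le m-2$.

Backpropagation then updates $(l,i)$. If this pair is a fork, an open sibling of $l'$ contributes at least $\lambda$ to (3). So after the update,
$$\lambda w(l)+U(l,i)\ge\lambda\big(w(l)+1+\mathbb 1\{(l,i)\text{ is a fork}\}\big)+V(l')\ge\Phi(l')>L^*.$$
Estimates never decrease, so $(l,i)$ is never charged again. $\square$

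**Lemma 5.** *Let $I$ be a set of $h$ features. At most $\sum_{s\le t}\binom hs(C-1)^s$ open branches $l$ use exactly the features in $I$ and have $f(l)\le t$.*

*Proof.* View the branches on $I$ as points of $\{1,\dots,C\}^I$. For each $l$ being counted, fix a route with at most $t$ forks. Let $g_l(x)$ be the product of $\mathbb 1\{x_i=l_i\}$ over the features $i$ split at those forks, so that $g_l(l)=1$.

Let $x\ne l$ be an open branch on $I$. The first split on the route that separates $x$ from $l$ has two open children, so it is a fork and $g_l(x)=0$. The functions $g_l$ are therefore linearly independent.

Now substitute $\mathbb 1\{x_i=1\}=1-\sum_{j\ge2}\mathbb 1\{x_i=j\}$. Each $g_l$ becomes a linear combination of products of at most $t$ indicators $\mathbb 1\{x_i=j\}$, with distinct $i$ and with $j\ge2$. The stated sum counts these products. $\square$

**Lemma 6.** *For integers $k,v\ge0$ with $Cv\ge k+6$,*
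$$\sum_{0\le s\le k/2}\binom{k+v}{k-s}\binom{k-s}{s}(C-1)^s\le\frac{C^{k+1}}{k+2}\binom{k+v}{k}.$$

*Proof.* Pascal's rule and the binomial theorem give $\sum_s\binom{k+2}{2s+1}(C-1)^{2s}\le C^{k+1}$. So it suffices to bound the $s$-th term on the left by
$$\frac1{k+2}\binom{k+v}k\binom{k+2}{2s+1}(C-1)^{2s}.$$
Put $y=k+1-2s\ge1$ and $d=(C-1)v-s$. Since $2(C-1)\ge C$, we have $2d\ge y+5$. After cancelling factorials, the ratio of the term to its proposed bound is
$$\rho=\frac{(2s+1)y}{k+1}\prod_{j=1}^s\frac{s+j}{(C-1)(v+j)}.$$
The product is at most
$$\prod_{j=1}^s\frac{s+j}{s+d+j}=\frac{(2s)!\,(s+d)!}{s!\,(2s+d)!}=\prod_{j=1}^d\frac{s+j}{2s+j}.$$

- If $s=0$, then $\rho=1$.
- If $s=1$, then $\rho\le\frac{6y}{(y+2)(d+2)}\le\frac{12y}{(y+2)(y+9)}\le1$.
- If $s\ge2$, then $\rho\le y\prod_{j=1}^d\frac{j+2}{j+4}\le\frac{12(2d-5)}{(d+3)(d+4)}\le1$. The last step is $(d-8)(d-9)\ge0$, which holds for every integer $d$. $\square$

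*Proof of Theorem 2.* Let $N_h=C^h\binom qh$ be the number of branches of depth $h$. Since $(h+1)N_{h+1}=C(q-h)N_h$, the claim is $\Gamma\le\sum_{h=1}^m hN_h$.

Each branch is evaluated at most once, so depths $1,\dots,m$ contribute at most $\sum_{h=1}^mN_h$. It remains to show that the number $\Delta$ of evaluated branches of depth greater than $m$ satisfies
$$\Delta\le\sum_{h=2}^m(h-1)N_h.\tag{5}$$
Only deep expansions generate these branches. Thus $\Delta=0$ if $m\le1$, by Lemma 4, and also if $m\ge q$. Assume $2\le m<q$.

*Case $C(q-m)\le m+1$.* Here $N_h\le N_m$ for $h\ge m$, and $q-m\le\lfloor(m+1)/2\rfloor\le m-1$. So $\Delta\le(m-1)N_m$, which gives (5).

*Case $C(q-m)\ge m+2$.* Count the pairs in Lemma 4 by choosing $i$, then the $h$ features of $l$, then $l$ itself. Lemma 5 with $t=m-2-h$ gives
$$D\le q\sum_{h+s\le m-2}\binom{q-1}h\binom hs(C-1)^s.$$
Group the terms by $k=h+s$. With $v=q-1-k$, we have $Cv\ge C(q-m)+C\ge k+6$, so Lemma 6 applies to each group. A deep expansion generates at most $C(q-m)$ branches, and $q-m\le q-1-k$. Therefore
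$$\Delta\le C(q-m)D\le\sum_{k=0}^{m-2}\frac{q(q-1-k)}{k+2}\binom{q-1}kC^{k+2}=\sum_{k=0}^{m-2}(k+1)N_{k+2},$$
which is (5). $\square$

*Proof of Corollary 3.* The single-leaf DT gives $L^*\le e(\Omega)\le(K-1)/K$, and the bound of Theorem 2 is non-decreasing in $\kappa\le q$. $\square$

## B An Expansion Deeper than $\kappa$

Take $q=4$, $C=K=2$, $\lambda=1/10$ and the three examples
$$((1,1,1,1),1),\qquad((1,1,1,1),2),\qquad((2,2,2,2),1).$$
Every DT misclassifies one of the first two. So $T^*$ is the single leaf, $L^*=1/3$ and $\kappa=2$.

For a set $I$ of features, let $l_I$ be the branch that sets them all to $1$. These branches have error $1/3>3\lambda$, and all other branches have error $0$.

The first iteration sets every $U(\Omega,i)$ to $2\lambda$. However ties are broken, the next four iterations expand the four branches $l_{\{i\}}$, each raising one entry at the root to $3\lambda$. At that point
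$$U(l_{\{1\}},2)=U(l_{\{2\}},1)=2\lambda.$$
At termination $V(\Omega)=1/3>3\lambda$, so by (3) both of these entries must increase. The two pairs therefore lie on the paths of two different later iterations.

Suppose that no branch of depth $3$ is ever expanded. Then $V(l_{\{1,2\}})\le2\lambda<1/3$ throughout, and every split of $l_{\{1,2\}}$ has an incomplete child. So $l_{\{1,2\}}$ stays incomplete, and both iterations reach it. The later one finds it already expanded, moves to a branch of depth $3$ and expands that branch, a contradiction.

Hence BRANCHES expands a branch of depth $3>\kappa$.
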